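\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\setr}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\rank}{\mathrm{rank}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Sparse Recovery beyond Oversampling Ratio One Half:\\ A Proof by Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
Sparse recovery seeks to identify a signal with few non-zero entries from a small number of linear measurements. For a sensing matrix $A\in\setr^{m\times N}$ with $m\le N$, and a signal $x\in\setr^N$ whose number $\|x\|_0$ of non-zero entries is at most $s$, the problem reads
\[
(P_x)\quad
\begin{cases}
\ \min_{z\in\setr^N} & \frac12\|Az-Ax\|_2^2\\
\ \text{s.t.} & \|z\|_0\le s.
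\end{cases}
\]
The minimum is zero, so the solutions are the $s$-sparse vectors $z$ with $Az=Ax$. When $N>m$, a classical theorem limits uniqueness for all signals to oversampling ratio $\rho=s/m\le 1/2$.

\begin{theorem}\label{thm_classical}
Every $s$-sparse $x$ is the only solution of $(P_x)$ if and only if every non-zero vector in $\ker(A)$ has more than $2s$ non-zero entries.
\end{theorem}
\begin{proof}
This is \cite[Theorem 2.13]{FR}; see also \cite{DoE}. Sufficiency is the count $\|x-z\|_0\le\|x\|_0+\|z\|_0\le 2s$.
\end{proof}

For $1/2<\rho<1$ and columns in general position, Lai, Li and Mondo~\cite{LLM} proved that almost every sparse signal is still determined by its measurements. Tropp~\cite{Tropp} had earlier given a rank criterion for this kind of uniqueness. The main theorem of Zhang~\cite[Theorem 2.2]{Zhang} is quantitative: for each pair of supports, the ambiguous signals span a space of dimension at most $2s-m$. This bound can also be deduced from the uniqueness theorem for jointly sparse vectors of Chen and Huo~\cite{CH}, which has a forerunner in array processing~\cite{WZ} and was shown to be sharp by Davies and Eldar~\cite{DE}.

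The earlier proofs known to us go through the rank or the nullity of the sub-matrix of $A$ on the union of two supports. This suggests two questions:
\begin{enumerate}
\item[1] Can the bound $2s-m$ be obtained just by counting non-zero entries, as in Theorem~\ref{thm_classical}?
\item[2] Does that count give the exact dimension?
\end{enumerate}

Both answers are positive. Section 2.1 proves Zhang's theorem in full, using only Gauss--Jordan elimination and none of the results cited above. The other two subsections are complements on which that proof does not depend. Section 2.2 treats $\rho=1$, and Section 2.3 answers question 2 for an arbitrary sensing matrix. The DP-HTP algorithm, a separate topic of \cite{Zhang}, is not considered here.

\section{Uniqueness of solution by elimination}
The hypothesis on the sensing matrix is that of \cite{Zhang}.

\begin{assumption}\label{assum}
Any $m$ or fewer columns of $A$ are linearly independent. In other words, $Av=0$ and $v\ne0$ imply $\|v\|_0>m$.
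\end{assumption}

We recall what Gauss--Jordan elimination does to $d$ linearly independent vectors. Its operations are exchanging two vectors, multiplying one by a non-zero scalar, and adding a multiple of one to another. At the end, each vector has a \emph{pivot} position, where it equals one and the other $d-1$ vectors vanish.

\subsection{Situation $1/2<\rho<1$}
Let $\Phi$ be the set of $s$-sparse $x$ for which $(P_x)$ has more than one solution. For $S',S''\subseteq\{1,\ldots,N\}$, let
\[
\Phi(S',S'')=\big\{x\ \big|\ \supp(x)=S',\ \exists z\ne x:\ \supp(z)=S'',\ Az=Ax\big\}.
\]
The idea is that $d$ independent ambiguous signals on one support can be traded for a single ambiguous signal with at least $d-1$ fewer non-zero entries.

\begin{theorem}[Zhang]\label{thm_main}
Let $A$ satisfy \textbf{Assumption \ref{assum}} and let $s<m<2s$. Then
\begin{equation}\label{eq_union}
\Phi=\bigcup_{|S'|,|S''|\le s}\Phi(S',S''),
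\end{equation}
and every set in this union satisfies
\begin{equation}\label{eq_dim}
\dim\big(\spn(\Phi(S',S''))\big)\le 2s-m<s.
\end{equation}
\end{theorem}

\begin{proof}
Sorting the signals and their second solutions by support gives (\ref{eq_union}).

Let $d$ be the dimension in (\ref{eq_dim}); we may suppose $d\ge1$. Take independent $x_1,\ldots,x_d\in\Phi(S',S'')$, with second solutions $z_1,\ldots,z_d$ supported on $S''$. Run Gauss--Jordan elimination on the $x_i$, and apply the same operations to the $z_i$.

The operations are linear, so we still have $Ax_i=Az_i$, $\supp(x_i)\subseteq S'$ and $\supp(z_i)\subseteq S''$. They are reversible, so we still have $x_i\ne z_i$ for at least one $i$. This $x_i$ now vanishes at the other $d-1$ pivots, which lie in $S'$. By \textbf{Assumption \ref{assum}},
\begin{equation}\label{eq_count}
m<\|x_i-z_i\|_0\le\|x_i\|_0+\|z_i\|_0\le(s-d+1)+s.
\end{equation}
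Hence $d\le 2s-m$, which is less than $s$ because $s<m$.
\end{proof}

\begin{remark}
On a fixed support of size $s$, the ambiguous signals therefore lie in finitely many proper subspaces. A signal whose $s$ coefficients have a joint density avoids them with probability one.
\end{remark}

\begin{remark}
Comparison with earlier proofs. Put $T=S'\cup S''$. The arguments of \cite{Zhang} and \cite{LLM} use the assumption to get $|T|>m$, use it again to get $\rank(A_T)=m$, and apply the rank--nullity theorem. They then relate $\ker(A_T)$ to the signals through an auxiliary linear map, setting the overlap $S'\cap S''$ apart.

The shortest earlier route we know is the computation in \cite[Lemma 3]{Tropp}, adapted to the present setting. It needs the same two facts about $T$. It then applies $\dim(U\cap V)=\dim U+\dim V-\dim(U+V)$ to the ranges of $A_{S'}$ and $A_{S''}$, and uses the assumption a third time to pass from measurements back to signals. These last two steps can be merged by applying rank--nullity to $[A_{S'},A_{S''}]$, but the first two remain.

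That route is also brief, and the saving here lies in what the proof needs. It forms no union or intersection of supports, computes no rank or nullity of any part of $A$, and uses no dimension formula. The assumption is applied once, to one vector. The count (\ref{eq_count}) is that of Theorem~\ref{thm_classical} with $d-1$ entries removed.
\end{remark}

\begin{remark}
Origin of the ingredients. Counting the zeros of a reduced basis is the textbook proof of the Singleton bound~\cite{Singleton} for linear codes. The number $s-d+1$ appears in joint sparse recovery in \cite[Theorem 4.1(a)]{KLY}, and \cite{ME} reduces jointly sparse vectors to a single one by a random combination. The step we have not seen used for this bound is to carry the second solutions through the elimination, so that reversibility keeps one of the sparser vectors ambiguous.
\end{remark}

\subsection{Situation $\rho=1$}
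At the endpoint, a second solution comes from one square linear system.

\begin{theorem}\label{thm_one}
Let $A$ satisfy \textbf{Assumption \ref{assum}} and let $s=m<N$. Then $\Phi$ consists of all non-zero $s$-sparse vectors.
\end{theorem}
\begin{proof}
Suppose $x_j\ne0$. Any $m$ columns other than the $j$-th form a basis of $\setr^m$. Expanding $Ax$ in this basis gives an $s$-sparse solution $z$ with $z_j=0$, so $z\ne x$. For $x=0$, the assumption leaves $z=0$ as the only solution.
\end{proof}

\begin{remark}
This is \cite[Theorem 2.3]{Zhang}, except that the statement there does not exclude $x=0$ or $N=m$. The solution is unique in both of those cases.
\end{remark}

\subsection{Summary on dimension with respect to oversampling ratio}
The count (\ref{eq_count}) does not use the number of rows of $A$, only the sparsity of its null vectors. We therefore drop \textbf{Assumption \ref{assum}} and write
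\[
\sigma=\min\big\{\|v\|_0\ \big|\ Av=0,\ v\ne0\big\},\qquad
D=\max_{|S'|,|S''|\le s}\dim\big(\spn(\Phi(S',S''))\big).
\]
The number $\sigma$ is the spark of $A$~\cite{DoE}. The next theorem is the counterpart for $\Phi$ of the sharp joint-sparsity condition of \cite{CH,DE}. Its lower bound adapts the construction in \cite[Theorem 2]{DE} to exact supports.

\begin{theorem}\label{thm_exact}
For every $A$ with $\ker(A)\ne\{0\}$ and every $1\le s\le N$,
\[
D=\begin{cases}
0 & \text{if } 2s<\sigma,\\
2s+1-\sigma & \text{if } s<\sigma\le 2s,\\
s & \text{if } \sigma\le s.
\end{cases}
\]
\end{theorem}
\begin{proof}
Clearly $D\le s$. If $D\ge1$, the elimination in Theorem~\ref{thm_main} produces a non-zero null vector with at most $2s-D+1$ non-zero entries, so $D\le 2s+1-\sigma$. This gives all three upper bounds.

For the lower bounds, let $\sigma\le2s$ and take $v\in\ker(A)$ with $\|v\|_0=\sigma$. If $\sigma>s$, let $S'$ and $S''$ be the first $s$ and the last $s$ indices of $\supp(v)$. If $\sigma\le s$, let $S'=S''$ be any set of size $s$ containing $\supp(v)$. Put $I=S'\cap S''$, and let $u$ agree with $v$ on $S'\setminus S''$ and vanish elsewhere. The space
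\[
W=\big\{tu+w\ \big|\ t\in\setr,\ \supp(w)\subseteq I\big\}
\]
has dimension $1+(2s-\sigma)$ in the first case and $s$ in the second.

Whenever $t\ne0$ and $w_j\notin\{0,tv_j\}$ for all $j\in I$, the vector $x=tu+w$ has support $S'$, and $x-tv$ is a second solution with support $S''$. Such vectors $x$ are dense in $W$, so they span $W$. Thus $D\ge\dim W$.
\end{proof}

Under \textbf{Assumption \ref{assum}} with $N>m$, we have $\sigma=m+1$. So $D=0$ for $\rho\le1/2$, $D=2s-m$ for $1/2<\rho<1$, and $D=s$ for $\rho\ge1$. In particular, every such matrix attains the bound of Theorem~\ref{thm_main}. If instead the assumption fails and $s<m<2s$, then $\sigma\le m$ and Theorem~\ref{thm_exact} gives $D\ge 2s-m+1$. The hypothesis of Theorem~\ref{thm_main} is therefore necessary as well as sufficient.

\end{document}
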